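\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\rem}[1]{\smallskip\noindent\underline{\emph{#1}}:}
\newcommand{\pf}[1]{\medskip\noindent\emph{#1}:}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Second Order Asymptotics for Dissimilar Batch Decompositions of Random Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimum number~$\tau_k$ of batches into which a random dataset can be split so that each data point is similar to fewer than~$k$ others in its batch. Ganesan determined~$\tau_k$ up to constant factors, and for random geometric graphs the leading term is known. We find the leading term~$s+t$ in the general model, where~$s$ comes from the corrupted points and~$t$ from the uncorrupted ones, and we then determine the next term. In dimensions~$d=2,3,8$, under suitable growth conditions,
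\[\tau_k=s+t+(d+o(1))\,t^{1-1/d}\]
with high probability. We obtain the same order in dimension~$24$ and polynomial bounds on the second term in every dimension~$d\geq2$. In dimensions~$2,3,8,24$ we also identify the exponent of the second term of the ordinary chromatic number of dense random geometric graphs.

\vspace{0.1in}\noindent\textbf{Key words:} Random Datasets; Dissimilar Batch Decompositions; Improper Colouring; Sphere Packing.

\vspace{0.1in}\noindent\textbf{AMS Subject Classification:} Primary: 60D05, 05C80, 52C17.
\end{abstract}

\section{Introduction}
A training set is usually presented to a learning algorithm one batch at a time, and a batch is more informative when few of its entries resemble one another. Ganesan~\cite{gan} formalized this for random data with a continuous part, a categorical part and possible corruption. His main theorem shows that the minimum size~$\tau_k$ of a~$k$-good decomposition lies between two constant multiples of~$\Delta/k$, where~$\Delta$ is the order of the largest number of points similar to a single point. The later papers~\cite{gan2,gan3} concern datasets with anomalies and deterministic datasets.

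With one category and no corruption, $\tau_k$ is the~$(k-1)$-improper chromatic number of a random geometric graph, and the closest earlier work is in this setting. For~$k=1$, McDiarmid~\cite{mcd}, Penrose~\cite{pen} and McDiarmid and M\"uller~\cite{mm} expressed the leading term through the sphere packing density. Kang, M\"uller and Sereni~\cite{kms} obtained the leading term for improper colourings in the plane. In the dense regime these results read~$\tau_k=(1+o(1))t$, with~$t$ as in~(\ref{st}) below. We know of no earlier determination of the second term, even of its exponent.

In this paper we go beyond the leading term. Theorem~\ref{thm1} gives the leading term in the full model of~\cite{gan}, with an explicit error. Our main result, Theorem~\ref{thm2}, shows that once~$k$ exceeds a power of~$\log n$, the second term is asymptotic to~$d\,t^{1-1/d}$ for~$d=2,3,8$ and has this order for~$d=24$. In all other dimensions~$d\geq4$ it lies between~$t^{1-2/(d+1)}$ and~$t^{1-1/d}(\log t)^{1/d}$, up to constants. Theorem~\ref{thm3} shows that for~$d=2,3,8,24$ the exponent~$1-1/d$ persists down to~$k=1$.

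\rem{Remark 1} The idea is that an efficient batch consists of clusters of about~$k$ points, placed along a nearly optimal sphere packing. Each cluster occupies a definite volume, which forces gaps between the spheres. We compute the cost of a gap to first order and use Minkowski's inequality to find the cheapest shape of a cluster. The cost is extracted from the solutions of the sphere packing problem~\cite{ft,hales,dsp,via,ckmrv}, so for~$d=3$ we rely on Hales's computer-assisted theorems.

\rem{Remark 2} We do not determine the exact constant for~$d=24$, or the exact exponent for~$d\geq4$ other than~$8$ and~$24$. We also do not revisit the variance bound of~\cite{gan}.

\smallskip
The next Section contains the model, the results and their proofs. Table~1 lists the main symbols.

\begin{table}[h!]
\centering
\caption{Notation.}
\begin{tabular}{l|l}
\textbf{Symbol}&\textbf{Meaning}\\\hline
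$p_0,\ p_{up}$& corruption probability, largest probability of a category\\
${\cal X}_y$& rescaled uncorrupted points of category~$y$\\
$\lambda$& largest intensity of the sets~${\cal X}_y$\\
$\rho$& largest density of a set with mutual distances at least~$1$\\
$s,\ t$& corrupted and uncorrupted leading terms\\
$\psi_n,\ \phi_n,\ \omega_n$& errors due to sampling, the density and corruption\\
$\kappa$& kissing number\\
$|A|,\ \#A$& volume and cardinality of~$A$
\end{tabular}
\end{table}

\section{Random Datasets}
Fix~$d\geq1$. The dataset consists of~$n$ independent data points~$(X_j,Y_j)$. The continuous part~$X_j\in\mathbb R^d$ has a fixed density~$f$ with essential supremum~$f_{max}<\infty$. The categorical part~$Y_j$ is independent of~$X_j$ and has a common law on a finite set, whose most likely element~$y_0$ has probability~$p_{up}$. Independently of everything else, each data point is corrupted with probability~$p_0$. Two data points are \emph{similar} if~$Y_i=Y_j$ and, in addition, one of them is corrupted or~$\|X_i-X_j\|<r_n$. The categorical law and~$p_0$ may depend on~$n$.

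Let~${\cal X}_y$ be the set of points~$X_j/r_n$ over the uncorrupted data points of category~$y$. Its intensity is at most
\[\lambda:=np_{up}(1-p_0)f_{max}r_n^d.\]
We assume throughout that~$r_n$ is bounded and~$\lambda/\log n\to\infty$. The letters~$c,C$ denote positive constants that may change from line to line, and \emph{whp} means with probability tending to one. We set
\[\psi(x):=\begin{cases}x^{-1/2},&d=1,\\x^{-1/2}\log x,&d=2,\\x^{-1/d},&d\geq3,\end{cases}
\qquad\psi_n:=\psi\left(\frac{\lambda}{\log n}\right).\]

A measure can be \emph{moved within distance~$\delta$} to another if the two have a coupling supported on pairs at distance at most~$\delta$. We first show that a small movement spreads the data evenly.

\begin{lemma}\label{spread}
There is~$\delta=O(\psi_n)$ such that whp, for every~$y$, the counting measure of~${\cal X}_y$ can be moved within distance~$\delta$ to a measure with density at most~$\lambda(1+\delta)$.
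\end{lemma}

The standard results that we need are gathered in the next Lemma.

\begin{lemma}\label{tools}
$(i)$ If~$Z$ is Binomial or Poisson with mean~$m$, then~$\mathbb P(|Z-m|\geq x)\leq2e^{-x^2/(2m+x)}$.\\
$(ii)$ Suppose each of finitely many events has probability at most~$p$ and is mutually independent of all but~$D$ of the others. If~$ep(D+1)\leq1$, then with positive probability none occurs.\\
$(iii)$ Let~$P_n$ be the empirical measure of~$n\geq2$ independent samples from~$P$. With probability at least~$1-1/n$, every set~$A$ in a given class of finite VC dimension satisfies
\[|P_n(A)-P(A)|\leq C\sqrt{\max(P_n(A),P(A))\,n^{-1}\log n},\]
where~$C$ depends only on the VC dimension.\\
$(iv)$ For~$d\geq2$, convolution with the surface measure of the unit sphere is bounded from~$L^{(d+1)/d}(\mathbb R^d)$ to~$L^{d+1}(\mathbb R^d)$.\\
$(v)$ If a convex polytope~$K$ has outer unit facet normals~$e$ and facet areas~$F_e$, and~$K'$ is a convex body with support function~$h$, then~$\frac1d\sum_eF_eh(e)\geq|K|^{1-1/d}|K'|^{1/d}$.
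\end{lemma}
These are the Chernoff bound and the local lemma~\cite{as}, the relative Vapnik--Chervonenkis inequality~\cite[Theorem~5.1]{bbl}, the Littman--Strichartz estimate~\cite{lit,str} and Minkowski's first inequality~\cite{sch}. The following Lemma uses the dyadic method of Ajtai, Koml\'os and Tusn\'ady~\cite{akt}; see also~\cite{sy}.

\begin{lemma}\label{dyadic}
Let~$\mu$ be a measure on a cube~$Q$ of side at most~$1$, and let~$m>0$ and~$H\geq4$. Suppose that whenever~$2^{jd}\leq H/4$, every dyadic subcube~$R$ of generation~$j\geq0$ satisfies
\begin{equation}\label{disc}
\left|\frac{\mu(R)}{m|R|}-1\right|\leq\eta_j:=\sqrt{2^{jd}/H}.
\end{equation}
Then~$\mu$ can be moved within distance~$C\psi(H)$ to the uniform measure on~$Q$ of the same mass.
\end{lemma}

\pf{Proof of Lemma~\ref{dyadic}} Let~$J$ be the last such generation and let~$\mu_j$ be obtained by averaging~$\mu$ over each cube of generation~$j$. Passing from~$\mu$ to~$\mu_J$ moves mass by at most~$CH^{-1/d}$.

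To pass from~$\mu_j$ to~$\mu_{j-1}$, we merge the children of each cube in pairs, one coordinate direction at a time. Two adjacent congruent boxes with constant densities in~$[m(1-\eta_j),m(1+\eta_j)]$ are equalized by sliding their common face by at most~$C2^{-j}\eta_j$ and stretching both boxes linearly. The total distance is therefore at most~$CH^{-1/d}+C\sum_{j\leq J}2^{-j}\eta_j\leq C\psi(H)$.\qed

\pf{Proof of Lemma~\ref{spread}} Put~$\nu:=np_{up}(1-p_0)\geq c\lambda$ and~$\xi:=C\sqrt{\log n/\lambda}$, with~$C$ large. By Lemma~\ref{tools}$(i)$ and a union bound over the categories~$Y_1,\ldots,Y_n$, whp every~${\cal X}_y$ has at most~$\nu(1+\xi)$ points. Condition on such categories and corruptions. With probability~$1-O(n^{-2})$, a given~${\cal X}_y$ extends to a sample of Poisson size with mean~$\nu(1+2\xi)$, and hence to a homogeneous Poisson process~$\Pi_y$ of intensity~$m:=\lambda(1+2\xi)$. At most~$n$ of the sets~${\cal X}_y$ are nonempty.

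Tile~$\mathbb R^d$ by unit cubes. Call a cube heavy if it contains~$X_1/r_n$ with probability at least~$n^{-4}$, so that there are at most~$n^4$ heavy cubes. Take~$H:=c\lambda/\log n$ with~$c$ small. By Lemma~\ref{tools}$(i)$, whp every~$\Pi_y$ satisfies~(\ref{disc}) in every heavy cube. There we apply Lemma~\ref{dyadic} and keep only the mass coming from~${\cal X}_y$.

With probability at least~$1-n^{-2}$, no other cube contains two data points. We spread each lone point over a subcube of volume~$1/\lambda$ containing it.\qed

\subsection*{\em The leading term}
\begin{definition}[\cite{gan}]
A partition of the dataset into batches is~$k$-good if every batch has an uncorrupted member and no data point is similar to~$k$ or more other members of its batch. We write~$\tau_k$ for the least number of batches in such a partition.
\end{definition}

A \emph{packing} is a subset of~$\mathbb R^d$ with mutual distances at least~$1$. Let~$\rho$ be the supremum of the number of points per unit volume over periodic packings. For~$k=k(n)$ we define
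\begin{equation}\label{st}
s:=\frac{np_{up}p_0}{k},\qquad t:=\frac{\lambda}{\rho k},\qquad
\phi_n:=1-\max_S\frac{\int_Sf}{f_{max}\,(\mathrm{side}(S)+2r_n)^d},
\end{equation}
where the maximum is over cubes. We set~$\omega_n:=0$ if~$p_0=0$, and otherwise
\[\omega_n:=1+\frac{s+\log n}{k}+\sqrt{\frac{s\log n}{k}}.\]

\begin{theorem}\label{thm1}
Suppose that
\begin{equation}\label{cond}
p_0=0,\qquad\text{or else}\qquad k\geq2\ \text{ and }\ s+t=o(n(1-p_0)).
\end{equation}
Then, with~$t_+:=t+3$, whp
\[-t(\phi_n+\psi_n)-C\omega_n\leq\tau_k-s-t\leq Ct_+\left(\psi_n+\psi\left(\frac{t_+}{\log t_+}\right)\right)+C\omega_n.\]
\end{theorem}

\rem{Remark 3} Since~$r_n$ is bounded, $\phi_n$ is bounded away from~$1$. If~$r_n\to0$, then~$\phi_n\to0$ by the Lebesgue density theorem. Moreover~$\phi_n=O(r_n)$ if~$f=f_{max}$ on a cube, and~$\phi_n=O(r_n^{2/3})$ if~$f$ is~$C^2$ near a point of maximum.

\rem{Remark 4} The hypotheses of~\cite[Theorem~1(a)]{gan} imply ours, and they force~$p_0=0$ or~$k\to\infty$. In that range~$\omega_n=O(1)+o(s+t)$, so Theorem~\ref{thm1} recovers the order of magnitude found there. It sharpens this to~$\tau_k=(1+o(1))(s+t)$ when~$r_n\to0$ and~$s+t\to\infty$. Some restriction like~$k\geq2$ is needed, since with one category a corrupted point lies in no~$1$-good batch.

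\pf{Proof of Theorem~\ref{thm1}} Let~$\chi_y$ be the minimum size of a~$k$-good decomposition of~${\cal X}_y$ alone. We bound~$\chi_{y_0}$ from below and all the~$\chi_y$ from above, and then add the corrupted points.

\emph{Lower bound.} Let~$S$ be the maximizing cube in~(\ref{st}), rescaled by~$1/r_n$. Let~$a$ be its side and put~$N:=\rho(a+2)^d$. The number of points of~${\cal X}_{y_0}$ in~$S$ is Binomial with mean~$ktN(1-\phi_n)$. By Chebyshev's inequality it is whp at least~$ktN(1-\phi_n')$, where
\[\phi'_n:=\phi_n+(a+2)^{-d/2}\sqrt{\log n/\lambda}\leq\phi_n+\psi_n.\]
As~$\phi_n\geq2/(a+2)$, we also have~$\phi_n'\leq2\phi_n$ when~$d\geq2$. Some batch of an optimal decomposition of~${\cal X}_{y_0}$ therefore meets~$S$ in a set~${\cal B}$ with
\begin{equation}\label{eps}
\#{\cal B}\geq(1-\varepsilon)kN,\qquad\varepsilon:=1-\frac{t(1-\phi'_n)}{\chi_{y_0}}.
\end{equation}
Let~${\cal I}\subset{\cal B}$ be a packing of maximum cardinality. The open unit balls centred on~${\cal I}$ cover~${\cal B}$, and each contains at most~$k$ points of~${\cal B}$. Also~${\cal P}:={\cal I}+(a+2)\mathbb Z^d$ is a periodic packing. Hence
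\begin{equation}\label{isize}
(1-\varepsilon)N\leq\#{\cal I}\leq N.
\end{equation}
In particular~$\varepsilon\geq0$, that is, $\chi_{y_0}\geq t(1-\phi_n')$.

\emph{Upper bound.} We use the following consequence of Hall's theorem.
\begin{itemize}
\item[(H)] Suppose the unit mass of each data point is shared among some sites and each site receives mass at most~$k$. Then each point can be assigned to one of the sites it uses, with at most~$k$ points per site.
\end{itemize}
The sites will be random translates of a dense packing, in the spirit of~\cite{pen,mm}. Let~$\delta$ be as in Lemma~\ref{spread}. Put~$T:=t+T_0$, $H:=cT/\log T$ and~$\delta':=C\psi(H)$, where~$c$ is small, $C$ comes from Lemma~\ref{dyadic} and the constant~$T_0$ is then chosen large. Set~$z:=1+2\delta+2\delta'\leq2$.

By averaging over translates of periodic packings, a cube of side~$\lceil T\rceil-2$ contains at least~$\rho z^{-d}(\lceil T\rceil-2)^d$ points at mutual distances at least~$z$. Repeating them with period~$\lceil T\rceil$ gives a~$z$-separated set of density~$\rho'\geq\rho(1-C(\delta+\delta'))\geq\rho/2$. Take
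\[q:=\lceil T(1+C_1(\delta+\delta'))\rceil\]
independent uniform translates of this set and call their points sites.

Tile space by cubes of side~$1/d$. Each translate has at most one point in such a cube, so the number of sites in a dyadic subcube~$R$ is Binomial with parameters~$q$ and~$\rho'|R|$. Modulo the period, (\ref{disc}) involves~$O(T^{d+1})$ subcubes. By Lemma~\ref{tools}$(i)$, some choice of translates satisfies all these inequalities with~$m=q\rho'$. By Lemma~\ref{dyadic}, the counting measure of the sites can then be moved within distance~$\delta'$ to a measure of density at least
\[q\rho'(1-H^{-1/2})\geq\rho T(1+\delta)\geq\lambda(1+\delta)/k,\]
provided~$C_1$ is large.

Follow the movement in Lemma~\ref{spread} by the reverse of this one and apply~(H). Each point of~${\cal X}_y$ is assigned to a site within distance~$\delta+\delta'$, with at most~$k$ points per site. Points assigned to different sites of the same translate are at distance at least~$1$. Using one batch per translate, we get~$\chi_y\leq q$ for all~$y$.

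\emph{Corrupted points.} It remains to show that whp
\begin{equation}\label{reduce}
\chi_{y_0}+s-C\omega_n\leq\tau_k\leq\max_y\chi_y+s+C\omega_n.
\end{equation}
If~$p_0=0$ then~$\tau_k=\max_y\chi_y$, since different categories do not interact. Otherwise let~$c_y$ count the corrupted points of category~$y$. As in Lemma~\ref{spread}, whp both~$c_{y_0}$ and~$\max_yc_y$ equal~$ks+O(\sqrt{ks\log n}+\log n)$.

Suppose that~$m$ batches of a~$k$-good decomposition contain a corrupted point of category~$y$. Together they contain at most~$mk-c_y$ uncorrupted points of this category, which we may regroup into~$\lceil m-c_y/k\rceil$ sets of size at most~$k$. Thus~$\chi_y\leq\tau_k-c_y/k+1$, which gives the lower bound in~(\ref{reduce}).

For the upper bound, decompose each category into~$\chi_y$ uncorrupted batches and~$\lceil c_y/(k-1)\rceil$ corrupted batches of size at most~$k-1$, and superimpose the categories. This uses~$O(s+t+1)$ batches, which by~(\ref{cond}) is whp fewer than the number of uncorrupted points. Into each batch without an uncorrupted point, move one from a batch that has at least two. The receiving batch then has at most~$k$ points of each category, so the result is~$k$-good.\qed

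\subsection*{\em The second term}
For~$d=2,3,8,24$, let~$L$ be the hexagonal, face-centred cubic, $E_8$ or Leech lattice respectively, scaled to have minimum distance~$1$. Its density is~$\rho$ by~\cite{ft,hales,via,ckmrv}. A \emph{crystal} is a congruent copy of~$L$ or, when~$d=3$, any close-packed stacking of hexagonal layers. A point of a crystal has~$\kappa=6,12,240,196560$ points at distance~$1$ respectively, and we call the set~$U$ of unit vectors pointing to them a \emph{pattern}. We use these classical facts~\cite{cs}.
\begin{itemize}
\item[(F1)] A crystal has covering radius at most~$1/\sqrt2$ and no distances in~$(1,1.2)$.
\item[(F2)] There is~$b>1/2$ with~$\max_{e\in U}\ip ze\geq b\|z\|$ for all~$z$. Indeed~$\kappa$ is the kissing number, so no unit vector makes an angle of at least~$\pi/3$ with all of~$U$.
\item[(F3)] The polytope~$K_U:=\{z:\ip ze\leq1/2\text{ for all }e\in U\}$ has~$\kappa$ facets of equal area. For~$d=2,3,8$ it is the Voronoi cell of the crystal and has volume~$1/\rho$.
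\end{itemize}
Put~$\beta_d:=(\rho|K_U|)^{-1/d}$, so that~$\beta_2=\beta_3=\beta_8=1$ and~$0<\beta_{24}\leq1$.

\begin{theorem}\label{thm2}
Suppose that~(\ref{cond}) holds, $t\to\infty$ and~$k/\log n\to\infty$. If~$d=2$, suppose also that~$k/\log^3n\to\infty$.\\
$(a)$ If~$d\in\{2,3,8,24\}$ and~$t\phi_n+\omega_n=o(t^{1-1/d})$, then whp
\[(d\beta_d-o(1))\,t^{1-1/d}\leq\tau_k-s-t\leq(d+o(1))\,t^{1-1/d}.\]
In particular, $\tau_k=s+t+(d+o(1))t^{1-1/d}$ whp for~$d=2,3,8$.\\
$(b)$ If~$d\geq3$ and~$t\phi_n+\omega_n=o(t^{1-2/(d+1)})$, then whp
\[c\,t^{1-2/(d+1)}\leq\tau_k-s-t\leq C\,t^{1-1/d}(\log t)^{1/d}.\]
\end{theorem}

\rem{Example} Take one category, no corruption and the uniform density on the unit square. Let~$r_n=n^{-1/3}$ and~$k=\lceil n^{1/6}\rceil$. The theorem in~\cite{gan} gives~$\tau_k=\Theta(n^{1/6})$. Since~$\rho=2/\sqrt3$, Theorem~\ref{thm2} gives whp
\[\tau_k=\tfrac{\sqrt3}{2}\,n^{1/6}+(12^{1/4}+o(1))\,n^{1/12}.\]

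By~(\ref{reduce}) it is enough to estimate the~$\chi_y$. We write~$w:=t^{-1/d}$ and note that the assumptions on~$k$ give~$\psi_n=o(w)$.

\pf{Proof of the upper bounds in Theorem~\ref{thm2}} The upper bound in~$(b)$ follows from Theorem~\ref{thm1}. For~$(a)$ we colour small Voronoi cells by the cosets of a sublattice, as in planar channel assignment~\cite{mr}. Rounding a multiple of~$L$ to a sublattice would spoil the constant, so we first rotate it slightly.

Fix~$\zeta>0$ and let~${\cal M}\subset\mathbb R^{d\times d}$ be the lattice of matrices~$A$ with~$AL\subset L$. We claim that for every large real~$m$ there are~$A\in{\cal M}$ and~$R\in SO(d)$ with
\begin{equation}\label{rot}
\|R-\mathrm{Id}\|\leq\zeta\quad\text{and}\quad\|A-mR\|\leq\zeta
\end{equation}
in operator norm. Choose~$R$ from Haar measure conditioned on the first inequality. A character of the torus~$\mathbb R^{d\times d}/{\cal M}$ has the form~$e^{2\pi i\varphi}$ with~$\varphi$ linear. If~$\varphi$ is constant on~$SO(d)$ then it vanishes there, because the Haar mean of a rotation is zero. Otherwise, by analyticity, its critical points on~$SO(d)$ form a null set. Then~$\varphi(R)$ has a density, and~$\mathbb Ee^{2\pi im\varphi(R)}\to0$ by the Riemann--Lebesgue lemma. Characters of the first kind form a group, so the law of~$mR$ modulo~${\cal M}$ converges to the Haar measure of a closed subgroup. This measure charges every neighbourhood of zero, which proves~(\ref{rot}).

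Let~$V$ be the Voronoi cell of~$L$ at the origin. For~$x,x'\in V$ and~$0\neq z\in L$ we have~$|\ip{x-x'}z|\leq\|z\|^2$ and~$\|z\|\geq1$. By~(\ref{rot}),
\begin{equation}\label{sep}
\|Az+x-x'\|\geq\frac{\ip{Az+x-x'}{Rz}}{\|z\|}\geq(m-\zeta-1)\|z\|-\zeta\,\mathrm{diam}V\geq m-1-C\zeta.
\end{equation}
Put~$h:=(t(1+\delta))^{-1/d}$, so that the cells~$h(z+V)$, $z\in L$, have volume~$k/(\lambda(1+\delta))$. By Lemma~\ref{spread} and~(H), each point of~${\cal X}_y$ can be assigned to a cell within distance~$\delta$, with at most~$k$ points per cell. Form one batch for each coset of~$AL$ in~$L$, taking
\[m:=\frac{1+2\delta}h+1+C\zeta=t^{1/d}+1+C\zeta+o(1).\]
By~(\ref{sep}), points of a batch assigned to different cells are at distance at least~$1$. Therefore
\[\chi_y\leq|\det A|\leq(m+\zeta)^d\leq t+(d+C\zeta+o(1))\,t^{1-1/d},\]
and~$\zeta$ is arbitrary.\qed

For the lower bound in~$(a)$ we need the cost of the gaps in a nearly optimal packing. A point~$v$ of a packing~${\cal P}$ is \emph{$\eta$-regular} if there is a crystal through~$v$ all of whose points in the ball~$B(v,1/\eta)$ are within distance~$\eta$ of~${\cal P}$. For small~$\eta$, (F1) leaves no room for further points of~${\cal P}$ in~$B(v,1/\eta-1)$.

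Distinct points are \emph{neighbours}, written~$u\sim v$, if~$\|u-v\|<1.1$. A regular point has exactly~$\kappa$ neighbours~$v_e$, indexed by a pattern, with~$\|v_e-v-e\|\leq\eta$. We define the total gap at~$v$ by
\[g(v):=\sum_{u\sim v}(\|u-v\|-1).\]

\begin{lemma}\label{gap}
Let~$d\in\{2,3,8,24\}$. Consider a sequence of periodic packings whose period cells have volume~$N/\rho$ and contain~$M\geq(1-\varepsilon)N$ points, where~$\varepsilon\to0$. There are~$\eta\to0$ and a set~$G$ of~$(1-o(1))N$ $\eta$-regular points in the period cell such that
\begin{equation}\label{gapsum}
\sum_{v\in G}g(v)\leq(1+o(1))\,\frac\kappa d\,\varepsilon N.
\end{equation}
\end{lemma}
Dilating~$L$ shows that the constant~$\kappa/d$ is best possible. For~$d=8,24$, the regularity assertion is a version of the uniqueness argument of Cohn and Elkies~\cite{ce}; see~\cite{brr,ccv} for related stability and uniqueness results.

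\pf{Proof of Lemma~\ref{gap}} By adding at most~$\varepsilon N$ points per period we may assume that the packing is saturated. Indeed, at the end we can let~$\eta\to0$ slowly and delete from~$G$ the~$o(N)$ points within distance~$2/\eta$ of an added point. In each dimension we first show that, for fixed~$\eta$, only~$o(N)$ points fail to be~$\eta$-regular. The same then holds for some~$\eta\to0$, and we take~$G$ to be the set of regular points. Sums over~$v$ run over one period.

\emph{Dimension~$2$.} Every Voronoi cell has area at least~$\sqrt3/2$, with equality only for the regular hexagon of inradius~$1/2$~\cite{ft}. The excess areas add up to at most~$\varepsilon N\sqrt3/2$. So for all but~$o(N)$ points~$v$, all cells within a slowly growing distance of~$v$ have excess~$o(1)$. Every local limit about such points is a crystal, which proves regularity.

The cell of~$v\in G$ is a nearly regular hexagon with sides at distances~$\|v_e-v\|/2$ from~$v$. Moving all six sides to distance~$1/2$ gives a hexagon circumscribed about a disc of radius~$1/2$, whose area is at least~$\sqrt3/2$. The sides have length~$1/\sqrt3+o(1)$ throughout this motion. Hence the excess at~$v$ is at least~$(1-o(1))g(v)/(2\sqrt3)$, and~(\ref{gapsum}) follows.

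\emph{Dimensions~$8$ and~$24$.} By~\cite{via,ckmrv} (see also~\cite[Section~2.2]{brr}), there is a radial Schwartz function~$F$ with
\[F(0)=\rho\widehat F(0)=1,\qquad\widehat F\geq0,\qquad F(x)\leq0\ \text{ for }\|x\|\geq1,\]
whose zeros with~$\|x\|\geq1$ all satisfy~$\rho^{2/d}\|x\|^2\in2\mathbb Z$. Poisson summation gives~$\sum_v\sum_uF(u-v)\geq M^2/N$, so
\begin{equation}\label{lp}
\sum_v\sum_{u\neq v}|F(u-v)|\leq M-M^2/N\leq\varepsilon N.
\end{equation}

Translate the packing uniformly at random, dilate it by~$\rho^{1/d}$, and let~${\cal Q}$ be any subsequential limit in distribution. Then~${\cal Q}$ is stationary with intensity one, and by~(\ref{lp}) its squared distances are almost surely even integers. Its differences thus have integer inner products. If they span~$\mathbb R^d$, they generate an even lattice, which has covolume at least one. If they do not, ${\cal Q}$ has density zero. Since the intensity is one, they almost surely generate an even unimodular lattice.

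The translate of this lattice containing~${\cal Q}$ is also a stationary process of intensity one, so it equals~${\cal Q}$. By the uniqueness of~$E_8$ and of the Leech lattice among even unimodular lattices with their minimum distances~\cite{cs}, ${\cal Q}$ is a dilated crystal. Hence the probability that the randomly translated packing has an irregular point in the unit ball tends to zero. This proves regularity.

Now consider the identity~$\sum_{x\in L}F(zx)=\rho z^{-d}\sum_{\xi\in L^*}\widehat F(\xi/z)$ for~$z>0$. At~$z=1$ the sign conditions force all terms away from the origin to vanish. They also force all these zeros to be critical points, except those of~$F$ at radius~$1$. Differentiating at~$z=1$ gives~$\kappa F'(1)=-d$ for the radial derivative. So~$|F(u-v)|=(d/\kappa+o(1))(\|u-v\|-1)$ for~$u\sim v\in G$, and~(\ref{lp}) gives~(\ref{gapsum}).

\emph{Dimension~$3$.} We quote Hales's results in our scaling. By~\cite[Theorems~1.5--1.7]{hales}, each point~$v$ of a saturated packing has a decomposition star, which records the nearby points and lies in a compact space. There is a continuous function~$\theta\geq0$ on this space, equal to the Voronoi volume minus~$1/\rho$ plus a correction whose sum over any ball of radius~$R\geq1$ is at most~$O(R^2)$. If~$\theta=0$, then the points within distance~$1.255$ of the centre form a pattern.

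By periodicity the corrections have nonpositive sum, so~$\sum_v\theta\leq\varepsilon N/\rho$. A packing in which every point is surrounded by a pattern is a crystal~\cite[Section~1.3]{dsp}. Regularity follows by compactness, as in dimension~$2$.

For~(\ref{gapsum}) we use the Marchal cells of~\cite[Chapter~6]{dsp}. These tile space up to null sets. A cell has at most four vertices in the packing, and pairs of these are its edges. The solid angles of cells add up to~$4\pi$ at each vertex, and the dihedral angles add up to~$2\pi$ around each pair at distance less than~$\sqrt2$. Put~$\ell(x):=\max(0,(1.26-x)/0.26)$ and
\[\gamma(X):=|X|-\frac{m_1}{4\pi}\sum_{v}\mathrm{sol}(X,v)+\frac{m_2}{\pi}\sum_{uv}\mathrm{dih}(X,uv)\,\ell(\|u-v\|),\]
where the sums are over the vertices and edges of~$X$. Hales's constants~$m_1\approx1.012$ and~$m_2\approx0.0254$ satisfy~$m_1-12m_2=1/\rho$. Summing over a period gives
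\begin{equation}\label{marchal}
\frac{N-M}\rho=\sum_X\gamma(X)+m_2\sum_v\Big(12-\sum_{u\neq v}\ell(\|u-v\|)\Big).
\end{equation}
We need three facts from~\cite{dsp}.
\begin{itemize}
\item[(M1)] Each bracket in~(\ref{marchal}) is nonnegative. This is the local annulus inequality.
\item[(M2)] Edges with length in a certain subinterval of~$[1.23,1.33]$ are called critical. A cell without critical edges has~$\gamma\geq0$. By the cell cluster inequality, the sum of~$\gamma$ over the remaining cells of a period is also nonnegative.
\item[(M3)] By construction, a triangle of the packing with circumradius less than~$1/\sqrt2$ is a face of a tetrahedral cell on each of its sides. Cells with at least two vertices are convex. Each other cell has no vertex or is a cone cut off by a sphere about its vertex, and there~$\gamma$ is a positive multiple of the volume.
\end{itemize}
We split the cells with at most one vertex into the components of their interiors. By~(M3), this preserves~(M2) and~(\ref{marchal}).

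Each unit edge of a crystal lies in two regular tetrahedra and two regular octahedra. Correspondingly, each pair~$u\sim v\in G$ is an edge of two nearly regular tetrahedra and two nearly regular octahedra, and all these polytopes have disjoint interiors. By~(M3) no cell crosses their faces, so each such polytope~$Z$ is a union of cells. None of these cells has a critical edge, as all nearby distances are~$1+o(1)$ or at least~$\sqrt2-o(1)$. Volumes and angles are additive and~$\ell$ vanishes on the diagonals of~$Z$. So the sum of~$\gamma$ over these cells is~$\gamma(Z)$, defined by the same formula, and~$\gamma(Z)\geq0$.

The regular tetrahedron and octahedron are infinitesimally rigid, with~$6$ and~$12$ degrees of freedom respectively. Their edge lengths~$1+x_i$ are therefore local coordinates up to congruence, and~$\gamma(Z)$ is smooth in the~$x_i\geq0$. Applying~(\ref{marchal}) to~$L$ shows that~$\gamma$ vanishes on both regular polytopes. By symmetry,
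\[\gamma(Z)=c_Z\sum_ix_i+O\Big(\sum_ix_i^2\Big),\]
where~$c_Z\geq0$ equals~$c_T$ for tetrahedra and~$c_O$ for octahedra. Together with~$\gamma(Z)\geq0$, this gives~$\gamma(Z)\geq(1-o(1))c_Z\sum_ix_i$. By~(M1) and~(M2) we may discard the other cells and the points outside~$G$ from~(\ref{marchal}). Since~$\sum_{v\in G}g(v)$ counts each edge at most twice, we obtain
\[\frac{\varepsilon N}\rho\geq(1-o(1))\,c_*\sum_{v\in G}g(v),\qquad c_*:=c_T+c_O+\frac{m_2}{0.26}.\]
Finally, (\ref{marchal}) for the packing~$(1+x)L$ reads~$((1+x)^3-1)/\rho=12c_*x+O(x^2)$. Thus~$c_*=1/(4\rho)$, which gives~(\ref{gapsum}).\qed

\pf{Proof of the lower bounds in Theorem~\ref{thm2}} Let~${\cal B},{\cal I},{\cal P},N$ and~$\varepsilon$ be as in~(\ref{eps})--(\ref{isize}). For~$v\in{\cal I}$, the \emph{cluster}~$P_v$ consists of those~$x\in{\cal B}$ for which~$v$ is the only point of~${\cal I}$ at distance less than~$1$. The clusters are disjoint and~$v\in P_v$. Any two points of~$P_v$ are similar, since otherwise they could replace~$v$ and enlarge~${\cal I}$. Consequently
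\begin{equation}\label{outside}
\text{each }x\in P_v\text{ is similar to at most }k-\#P_v\text{ points of }{\cal B}\setminus P_v.
\end{equation}
Counting the pairs~$(v,x)\in{\cal I}\times{\cal B}$ with~$\|x-v\|<1$ gives~$k\#{\cal I}\geq2\#{\cal B}-\sum_v\#P_v$. Hence
\begin{equation}\label{full}
\sum_{v\in{\cal I}}(k-\#P_v)\leq2\varepsilon kN.
\end{equation}
Boolean combinations of boundedly many balls and half-spaces form a class of finite VC dimension. As~$k/\log n\to\infty$, Lemma~\ref{tools}$(iii)$ shows for fixed~$c>0$ that whp every such set~$A$ satisfies
\begin{equation}\label{vc}
\#(A\cap{\cal X}_{y_0})\geq ck\quad\Longrightarrow\quad\lambda|A|\geq(1-o(1))\,\#(A\cap{\cal X}_{y_0}).
\end{equation}
The rest of the argument is deterministic.

\emph{Part~$(a)$.} Fix~$\alpha>0$ and suppose that~$\chi_{y_0}\leq t(1+\alpha w)$ along a sequence of realizations satisfying~(\ref{eps}) and~(\ref{vc}). We must show that~$\alpha\geq d\beta_d$. Since~$\phi_n'=o(w)$, we have~$\varepsilon\leq(\alpha+o(1))w$. Let~$G\subset{\cal I}$ be given by Lemma~\ref{gap} for~${\cal P}$. Different translates of~${\cal I}$ in~${\cal P}$ are at distance at least~$2$, so neighbours of points of~${\cal I}$ lie in~${\cal I}$.

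We first show that clusters are small. Let~$v\in G$ and~$v+z\in P_v$. From~$\|z\|<1$ and~$\|v+z-v_e\|\geq1$ we get~$2\ip z{v_e-v}\leq\|z\|+3g(v)$ for every~$e$. By~(F2) this gives~$(2b-2\eta-1)\|z\|\leq3g(v)$, so
\begin{equation}\label{cage}
\|x-v\|\leq Cg(v)\quad\text{for all }x\in P_v.
\end{equation}
Let~$G'$ consist of the~$v\in G$ with~$g(v)\leq w^{3/4}$ and~$\#P_v\geq(1-\sqrt w)k$. Let~$G''$ consist of the~$v\in G'$ whose neighbours all lie in~$G'$. By~(\ref{gapsum}) and~(\ref{full}), both sets have~$(1-o(1))N$ points.

Next we compare the widths of clusters with the gaps. For neighbours~$v,u\in G'$, put~$n_{vu}:=(u-v)/\|u-v\|$. Let~$h_{vu}$ be the least~$h\geq0$ such that at most~$\sqrt w\,k$ points~$x\in P_v$ have~$\ip{x-v}{n_{vu}}>h$. We claim that
\begin{equation}\label{width}
h_{vu}+h_{uv}\leq\|u-v\|-1+Cw^{3/2}.
\end{equation}
This is clear if both terms vanish, so suppose that~$h_{vu}>0$. Choose~$x'\in P_u$ with~$\ip{x'-u}{n_{uv}}\geq h_{uv}$, taking~$x'=u$ if~$h_{uv}=0$. More than~$\sqrt w\,k$ points~$x\in P_v$ have~$\ip{x-v}{n_{vu}}\geq h_{vu}$, and by~(\ref{outside}) one of them is not similar to~$x'$. By~(\ref{cage}), both~$x-v$ and~$x'-u$ have length~$O(w^{3/4})$. Therefore
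\[1\leq\|x'-x\|=\|u-v\|-\ip{x-v}{n_{vu}}-\ip{x'-u}{n_{uv}}+O(w^{3/2}),\]
which proves~(\ref{width}).

For~$v\in G''$ let~$K_v:=\{z:\ip z{n_{vu}}\leq h_{vu}\text{ for all }u\sim v\}$. The polytope~$v+K_v$ contains at least~$(1-(\kappa+1)\sqrt w)k$ points of~$P_v$. By~(\ref{vc}),
\[|K_v|\geq(1-o(1))\,k/\lambda=(1-o(1))\,w^d/\rho.\]
As~$\|n_{vv_e}-e\|\leq2\eta$, (F2) shows that~$\|z\|\leq C\max_uh_{vu}$ on~$K_v$. So the support function of~$K_v$ at~$e$ is at most~$h_{vv_e}+C\eta\max_uh_{vu}$. By~(F3), each facet of~$K_U$ has area~$2d|K_U|/\kappa$. Lemma~\ref{tools}$(v)$ now gives
\[\sum_{u\sim v}h_{vu}\geq(1-o(1))\frac\kappa2\left(\frac{|K_v|}{|K_U|}\right)^{1/d}\geq(1-o(1))\frac\kappa2\,\beta_dw.\]
Summing~(\ref{width}) over ordered pairs of neighbours in~$G'$ and using~$h_{vu}\geq0$, we get
\[\sum_{v\in G}g(v)\geq2\sum_{v\in G''}\sum_{u\sim v}h_{vu}-CNw^{3/2}\geq(1-o(1))\,\kappa\beta_dwN.\]
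By~(\ref{gapsum}) the left side is at most~$(1+o(1))\kappa\alpha wN/d$. Thus~$\alpha\geq d\beta_d$.

\emph{Part~$(b)$.} We select one point from almost every cluster so as to obtain a packing with room to spare. Let~$\zeta<1/2$ be a small constant depending only on~$d$. Put~$\sigma:=c_1t^{-2/(d+1)}$ and
\[D:=\{(x,x'):1\leq\|x-x'\|\leq1+\sigma\}.\]
Let~${\cal I}'$ consist of the~$v\in{\cal I}$ with~$\#P_v\geq(1-\zeta)k$, and let~$\mu_v$ be the uniform probability measure on~$P_v$. We claim that if~$c_1=c_1(\zeta)$ is small, then
\begin{equation}\label{shell}
(\mu_u\times\mu_v)(D)\leq\zeta\quad\text{for all }u,v\in{\cal I}'.
\end{equation}

Suppose that~$(\mu_u\times\mu)(D)\geq p$ for some probability measure~$\mu$ and constant~$p>0$. Put~$q(x):=\mu\{x':(x,x')\in D\}$, so that at least~$pk/4$ points of~$P_u$ have~$q\geq p/2$. By Lemma~\ref{tools}$(iii)$ for spherical shells, there is an empirical measure on~$C(p,d)$ points whose corresponding function~$q_0$ is everywhere within~$p/8$ of~$q$. The bounded set~$A:=\{q_0\geq3p/8\}$ is a Boolean combination of boundedly many balls and contains those~$pk/4$ points. By~(\ref{vc}), $|A|\geq cp/t$. Moreover~$q\geq p/4$ on~$A$. We may therefore replace~$\mu_u$ by the uniform law on~$A$ and retain a probability of at least~$p/4$.

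If~(\ref{shell}) fails, two such replacements give sets~$A,A'$ of volume at least~$c\zeta/t$ with
\[\frac\zeta{16}|A||A'|\leq|(A\times A')\cap D|\leq C\sigma\,(|A||A'|)^{d/(d+1)}.\]
The second inequality follows from Lemma~\ref{tools}$(iv)$ and H\"older's inequality, integrated over radii in~$[1,1+\sigma]$. It forces~$\sigma\geq c(\zeta)t^{-2/(d+1)}$, a contradiction for small~$c_1$. This proves~(\ref{shell}).

Choose independent points~$\xi_v$ with laws~$\mu_v$, $v\in{\cal I}'$. By~(\ref{outside}) and~(\ref{shell}), for~$u\neq v$ the event~$\|\xi_u-\xi_v\|\leq1+\sigma$ has probability at most~$3\zeta$. It is impossible unless~$\|u-v\|<4$, so each possible event shares a variable with at most~$C(d)$ others. By the local lemma, some choice avoids all of them.

Repeating the chosen points with period~$a+2$ shows that~$\#{\cal I}'\leq(1+\sigma)^{-d}N$. On the other hand, (\ref{isize}) and~(\ref{full}) give~$\#{\cal I}'\geq(1-\varepsilon-2\varepsilon/\zeta)N$. Hence~$\varepsilon\geq c\sigma$. Since~$\phi_n'=o(\sigma)$, (\ref{eps}) gives~$\chi_{y_0}\geq t(1+c\sigma/2)$.\qed

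\subsection*{\em Small similarity constraints}
When~$k$ is small, a cluster need not occupy much volume. A second term of the same exponent still appears, because a random set contains few very accurate copies of a large piece of a crystal.

\begin{theorem}\label{thm3}
Let~$d\in\{2,3,8,24\}$ and~$p_0=0$. Suppose that~$\log t/\log\log n\to\infty$ and~$\phi_n=O(t^{-\alpha})$ for some constant~$\alpha>1/d$. Then for any~$k=k(n)\geq1$, whp
\[\tau_k=t+t^{1-1/d+o(1)}.\]
\end{theorem}

\rem{Example (contd)} Taking~$k=1$, the random geometric graph on~$n$ uniform points of the unit square with radius~$n^{-1/3}$ has chromatic number~$\frac{\sqrt3}2n^{1/3}+n^{1/6+o(1)}$ whp.

\pf{Proof of Theorem~\ref{thm3}} Since~$\log n=t^{o(1)}$, the upper bound follows from Theorem~\ref{thm1}. Fix~$0<\zeta<(\alpha-1/d)/2$. We show that whp~$\chi_{y_0}>t(1+t^{-1/d-2\zeta})$. If~$k\geq t^\zeta$ this follows from Theorem~\ref{thm2}$(a)$, so by passing to subsequences we may assume that~$k<t^\zeta$. With~$\sigma:=t^{-1/d-\zeta}$ we then have
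\begin{equation}\label{small}
\lambda\leq\rho t^{1+\zeta}\quad\text{and}\quad\lambda\sigma^d\leq\rho t^{-\zeta}.
\end{equation}

Let~$c_0$ be small and~$C_0$ large, both depending only on~$d$, and let~$R$ be a large constant. Consider a sequence of between~$c_0R^d$ and~$C_0R^d$ distinct points of~${\cal X}_{y_0}\cap S$, with diameter at most~$3R$. Call it \emph{tight} if all but at most~$C_0R^{d-1}$ of its terms~$x$ have earlier terms~$x_1,\ldots,x_d$ with
\[1\leq\|x-x_i\|\leq1+\sigma\ \text{ for all }i,\qquad|\det(x-x_1,\ldots,x-x_d)|\geq c_0.\]
Given the~$x_i$, the set of such~$x$ has volume at most~$C\sigma^d$. Indeed, on this set the map~$x\mapsto(\|x-x_i\|)_i$ is at most two-to-one and its Jacobian is bounded away from zero. By~(\ref{small}), the expected number of tight sequences is at most
\[C(R)\,N\,\lambda^{C_0R^{d-1}}(\lambda\sigma^d)^{c_0R^d-C_0R^{d-1}}=o(N)\]
if~$R$ is large enough in terms of~$\zeta$. So whp there are~$o(N)$ tight sequences.

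Suppose nevertheless that~$\chi_{y_0}\leq t(1+t^{-1/d-2\zeta})$. Then~$\varepsilon=o(\sigma)$ in~(\ref{eps}). By Lemma~\ref{gap}, for all but~$o(N)$ points~$v\in{\cal I}$, every point~$u$ of~${\cal P}$ in~$B(v,R+1)$ is regular and has~$g(u)\leq\sigma$. These points lie in~${\cal I}$, since chains of neighbours join them to~$v$.

For such a~$v$, order the points of its crystal in~$B(v,R)$ by a linear height function. If~$d=3$, we measure height perpendicular to the layers, so that each point has three lower neighbours in independent directions. Otherwise we take a generic height, so that the lower neighbours give one vector from each pair~$\pm e$ of the pattern and again span~$\mathbb R^d$. In either case every crystal point in~$B(v,R-1)$ has~$d$ earlier neighbours in independent directions. The corresponding points of~${\cal I}$ therefore form a tight sequence containing~$v$.

A sequence arises from at most~$C_0R^d$ points~$v$. Hence there are at least~$c(R)N$ tight sequences, which is a contradiction.\qed

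\end{document}
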